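\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Shannon's Lower Bound Fails\\ for Three Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under mean-squared error, Shannon's lower bound says that no source is easier to compress than the white Gaussian source of the same differential entropy. Zamir proved that this remains true with two descriptions. We show that it is false with three. One counterexample is a memoryless Gaussian source shifted by a sufficiently weak, biased binary signal. With distortion averaged over the two components, so is every jointly Gaussian pair with equal variances and correlation $0<|\rho|<5/13$. Each of these sources attains rates and distortions that no code attains for the white Gaussian source of equal entropy. The proof rests on a new outer bound for three Gaussian descriptions, which strengthens Ozarow's.
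\end{abstract}

\section{Introduction}
Few rate-distortion problems can be solved in closed form. For mean-squared error, Shannon's bounds \cite{Shannon} place an arbitrary source between two Gaussian ones: the Gaussian of equal variance is the worst case, and the Gaussian of equal entropy is the best case. Bounds of this kind have been found for one network at a time. Zamir treated two descriptions \cite{Zamir}, Eswaran and Gastpar the CEO problem with Gaussian observation noise \cite{EG}, and Sula and Gastpar \cite{SG} the network of Gray and Wyner \cite{GW}. The survey \cite{GS} lists the best-case property among the main features of such bounds and calls for extensions to further networks.

The worst-case half needs no case-by-case treatment, since Asnani, Shomorony, Avestimehr and Weissman proved it for general memoryless networks \cite{ASAW}. It is natural to ask whether the best-case half is a general principle too. We show that it is not, even with one memoryless scalar source, one encoder, three noiseless links and no side information. Our contributions are the following.
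\begin{itemize}
\item We prove that Shannon's lower bound on $L$ descriptions holds for all scalar sources if and only if $L\le2$. The positive part is due to Shannon and Zamir. For $L\ge3$, no scalar source is a best case at fixed entropy.
\item We derive an outer bound for three descriptions of a white Gaussian source. Unlike Ozarow's bound \cite{Ozarow}, it does not extend to other sources of the same entropy.
\item We show that the lower bound, with distortion averaged over the components, also fails for equal-variance Gaussian pairs with $0<|\rho|<5/13$. The same holds for the additive Gaussian ``channel'' sources of \cite{SG} when the noises are independent and the common part is nonconstant, weak enough and of finite fourth moment.
\end{itemize}

Earlier converses for more than two Gaussian descriptions include \cite{WV,Chen,TMD}. Like them, ours uses Ozarow's noisy version of the source. We combine it with the copy construction that Zhang and Yeung introduced for non-Shannon inequalities \cite{ZY}. The near independence of descriptions without excess rate was exploited by Ahlswede \cite{Ahlswede}. Our code has standard parts: independent quantizers with binning \cite{PPR}, and a layered description as in \cite{HB}.

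\subsection{Organization}
Section \ref{sec:problem} defines the network. Section \ref{sec:shannon} recalls the known Shannon bounds and gives a lemma on the gap between them. Section \ref{sec:main} states the main result and the outer and inner bounds behind it. Sections \ref{sec:gauss} and \ref{sec:additive} apply these bounds to Gaussian pairs and to additive Gaussian ``channel'' sources. The longer proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}
\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=0.8]
\draw[thick] (0,1.2) rectangle (0.9,3.2);
\node at (0.45,2.2){$\mathcal E$};
\draw[->,thick](-0.6,2.2)node[left]{$X$}--(0,2.2);
\foreach \k/\y in {1/2.9,2/2.2,3/1.5}{
\draw[thick](0.9,\y)--(8.3,\y);
\node[above] at (1.35,\y-0.05){$R_{\k}$};}
\foreach \x/\s in {2.2/1,3.6/2,5/12,6.4/23,7.8/123}{
\draw[thick](\x-0.6,0)rectangle(\x+0.6,0.8);
\node at (\x,0.4){$\mathcal D_{\s}$};}
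\foreach \x/\y in {2.2/2.9,3.6/2.2,4.8/2.9,5.2/2.2,6.2/2.2,6.6/1.5,7.5/2.9,7.8/2.2,8.1/1.5}{
\fill(\x,\y)circle(2pt);\draw[->](\x,\y)--(\x,0.8);}
\end{tikzpicture}
\caption{Three descriptions and the five decoders that we constrain.}
\label{fig:net}
\end{figure}

Logarithms are natural. For random vectors $A,A'$ of length $k$, write $\langle A,A'\rangle=\frac1k\E[A^TA']$ and $\|A\|^2=\langle A,A\rangle$. Set
\begin{align}
\mmse(A|W)&=\|A-\E[A|W]\|^2,\\
N(A|W)&=\frac{1}{2\pi e}e^{2h(A|W)/k}.
\end{align}
Without conditioning, these are the variance $\Var(A)$ and the entropy power $N(A)$.

A source is an i.i.d.\ sequence of copies of $X\in\mathbb R^d$, with finite variance and finite differential entropy. It is scalar if $d=1$. An encoder of block length $n$ forms descriptions
\begin{align}
M_j=f_j(X^n),\qquad j=1,\dots,L,
\end{align}
where $M_j$ takes at most $e^{ndR_j}$ values. For each nonempty $S\subseteq\{1,\dots,L\}$, a decoder sees $M_S=(M_j)_{j\in S}$, and we require
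\begin{align}
\mmse(X^n|M_S)\le\Delta_S.
\end{align}
Both rates and distortions are thus measured per real coordinate. We write $R_S=\sum_{j\in S}R_j$.

Let $\mathcal R_L(X)$ be the closure of the set of tuples $((R_j),(\Delta_S))$ attained by some code. Let $\mathcal G_L(\sigma^2)$ be this region for the white source $\mathcal N(0,\sigma^2I_d)$. It does not depend on $d$, and dividing the distortions by $\sigma^2$ maps it onto $\mathcal G_L(1)$.

For $L=3$ we constrain only the decoders in Figure \ref{fig:net}. The other distortions are taken large enough to be vacuous.

\section{Shannon Bounds on One and Two Descriptions}\label{sec:shannon}
For scalar sources, Shannon ($L=1$) and Zamir ($L=2$) proved that $\mathcal G_L(\Var(X))\subseteq\mathcal R_L(X)$ and
\begin{align}\label{eq:slb}
\mathcal R_L(X)\subseteq\mathcal G_L(N(X)).
\end{align}
We call \eqref{eq:slb} \emph{Shannon's lower bound on $L$ descriptions}. For $L=1$ it reads $R_1\ge\frac12\log^+\frac{N(X)}{\Delta_1}$.

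In the conditional Shannon bounds \cite[Lemma 1]{SG}, entropy power and variance are replaced by the two sides of the maximum entropy inequality
\begin{align}\label{eq:maxent}
N(A|W)\le\mmse(A|W).
\end{align}
The gap in \eqref{eq:maxent} limits how well one description can predict the reconstruction made from another.

\begin{lemma}\label{lem:copy}
Let $G\in\mathbb R^n$ have finite variance, and let $U$ be a random vector, possibly constant, with $h(G|U)$ finite. Let $M,M'$ be finite-valued and put $T=\E[G|U,M]$. Then
\begin{multline}
\big\|\E[T|U,M']-\E[G|U]\big\|^2\\
\le\mmse(G|U)-N(G|U)\,e^{-2I(M;M'|U)/n}.
\end{multline}
\end{lemma}
Appendix \ref{app:copy} has the proof. If $G$ given $U$ is Gaussian with covariance $\sigma^2I_n$, the right side is $\sigma^2(1-e^{-2I(M;M'|U)/n})$, which vanishes with the mutual information. This is where our converse uses more than the entropy of the source.

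\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\Theta$ take the values $\pm1$ with unequal positive probabilities, and let $Z\sim\mathcal N(0,1)$ be independent of $\Theta$. For all sufficiently small $a>0$, the scalar source $X=a\Theta+Z$ satisfies
\begin{align}
\mathcal R_L(X)\not\subseteq\mathcal G_L(N(X))\quad\text{for every }L\ge3.
\end{align}
Hence \eqref{eq:slb} holds for all scalar sources if and only if $L\le2$.
\end{theorem}
Appendix \ref{app:main} has the proof.

\begin{corollary}
Let $L\ge3$. Among the scalar sources of entropy power one, none has a region $\mathcal R_L$ that contains the regions of all the others.
\end{corollary}
\begin{proof}
The region of such a source would contain $\mathcal G_L(1)$, and so the point with zero rates and unit distortions. Its variance would then be at most its entropy power, so it would be Gaussian. This contradicts Theorem \ref{thm:main} after scaling.
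\end{proof}

Theorem \ref{thm:main} comes from comparing two bounds. The first holds for every code for the white Gaussian source.

\begin{theorem}\label{thm:outer}
Consider a tuple in $\mathcal G_3(1)$ whose five constrained distortions lie in $(0,1]$. For $\lambda>0$ put $\epsilon_S=1-e^{-2R_S}/\Delta_S$ and
\begin{align}
\Omega=\frac{(1+\lambda)(\lambda+1/\Delta_{123})}{(1+\lambda\Delta_1)(1+\lambda\Delta_{23})}\,e^{-2R_{123}}.
\end{align}
Then $\epsilon_S\ge0$, $\Omega\le1$, and
\begin{align}
&\frac{\lambda}{1+\lambda}(1-\Delta_1)\sqrt{1-\Delta_2}\nonumber\\
&\qquad\le\sqrt{\epsilon_{12}}+\sqrt{\Delta_1(1+\lambda\Delta_1)\epsilon_1}\nonumber\\
&\qquad\quad+\frac{1+\lambda\Delta_1}{1+\lambda}\sqrt{(1+\lambda\Delta_2)(1-\Omega)}.\label{eq:outer}
\end{align}
In particular, suppose that decoders $1$, $12$ and $23$ have no excess rate, that is, $\epsilon_1=\epsilon_{12}=\epsilon_{23}=0$. Then the signal-to-noise ratios $s_S=1/\Delta_S-1$ satisfy
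\begin{align}\label{eq:snr}
s_{123}\le s_1+s_{23}-s_1^2s_2.
\end{align}
\end{theorem}
Appendix \ref{app:outer} has the proof.

\begin{remark}
The inequality $\Omega\le1$ is Ozarow's bound for the two descriptions $M_1$ and $(M_2,M_3)$. Without excess rate it gives $s_{123}\le s_1+s_{23}$. The term $s_1^2s_2$ is the price of making $M_2$ useful by itself while it is nearly independent of $M_1$.
\end{remark}

The second bound concerns sources of the form
\begin{align}\label{eq:model}
X=\theta+Z,\qquad Z\sim\mathcal N(0,I_d),
\end{align}
where $\theta\in\mathbb R^d$ is nonconstant, has finite variance and is independent of $Z$. Draw $\theta'$ from the law of $\theta$ given $X$, conditionally independently of $\theta$. For $\mu>0$ let
\begin{align}
Y=X+Z'/\sqrt\mu,
\end{align}
with $Z'\sim\mathcal N(0,I_d)$ independent of $(\theta,\theta',X)$. The idea is to let decoder $2$ use a statistic of $Y$ that is informative about $X$ but independent of $\theta$.

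\begin{theorem}\label{thm:inner}
In the model \eqref{eq:model}, let $g$ be a measurable real function such that $g(Y)$ is independent of $\theta$. Then $\mathcal R_3(X)$ contains the tuple
\begin{gather}
R_1=R_3=\tfrac12\log N(X),\qquad R_2=\tfrac12\log(1+\mu),\nonumber\\
\Delta_1=1,\qquad\Delta_{12}=\Delta_{23}=\frac1{1+\mu},\label{eq:tuple}\\
\Delta_2=\mmse(X|g(Y)),\quad\Delta_{123}=\mmse(X|\theta,\theta',Y).\nonumber
\end{gather}
\end{theorem}

\begin{corollary}\label{cor:test}
In the model \eqref{eq:model}, write $N=N(X)$ and $m=\mmse(\theta|X)$. Suppose that $g(Y)$ is independent of $\theta$ for every $\mu$, and that $\limsup_{\mu\to\infty}\mmse(X|g(Y))\le\delta$ for some $\delta\in(0,N)$. If
\begin{align}\label{eq:test}
(N-1)^2\Big(\frac N\delta-1\Big)>N(1-m)-1,
\end{align}
then $\mathcal R_3(X)\not\subseteq\mathcal G_3(N)$.
\end{corollary}
Appendix \ref{app:inner} proves both statements. Since $1-m$ is the Fisher information of $X$ per coordinate, the right side of \eqref{eq:test} is the deficit in Stam's inequality.

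\begin{remark}
By Theorem \ref{thm:main}, a converse that is valid for all scalar sources of a given entropy power cannot characterize $\mathcal G_3$. For two descriptions such a converse does characterize the Gaussian region \cite{Zamir}.
\end{remark}

\begin{remark}
The region $\mathcal G_3(1)$ is closed, so our tuples also lie outside $\mathcal G_3(\sigma^2)$ for $\sigma^2$ slightly below $N(X)$. The violations that we certify are small. We do not determine how large they can be, nor whether \eqref{eq:snr} is tight.
\end{remark}

\section{Jointly Gaussian Source}\label{sec:gauss}
\begin{corollary}\label{cor:gauss}
Let $X=(X_1,X_2)$ be jointly Gaussian with equal variances and correlation coefficient $\rho$, where $0<|\rho|<5/13$. With distortion averaged over the two components, $\mathcal R_3(X)\not\subseteq\mathcal G_3(N(X))$.
\end{corollary}
\begin{proof}
Put $r=\sqrt{(1+|\rho|)/(1-|\rho|)}$. After a rotation and a scaling, the components are independent with variances $r^2$ and $1$. This is the model \eqref{eq:model} with a Gaussian $\theta$ supported on the first axis. Take $g(Y)=Y_2$. Then
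\begin{align}
N=r,\qquad m=\frac{1-r^{-2}}2,\qquad\delta=\frac{r^2}2,
\end{align}
and \eqref{eq:test} becomes
\begin{align}
(r-1)^2\,\frac{2-r}r>\frac{(r-1)^2}{2r}.
\end{align}
This holds for $1<r<3/2$, which is $0<|\rho|<5/13$. In this range $\delta<N$.
\end{proof}

For a concrete instance take $\rho=9/41$ and $\mu=15$, so that $N=r=5/4$. The rates in \eqref{eq:tuple} are $R_1=R_3=\frac12\log\frac54$ and $R_2=\frac12\log16$. Given $(\theta,\theta',Y)$, the two components have inverse variances $2-r^{-2}+\mu=16+\frac9{25}$ and $16$. Also $\Delta_2=\frac12(\frac{25}{16}+\frac1{16})$. With $s_S=N/\Delta_S-1$, the correlated pair therefore attains
\begin{gather}
s_1=\tfrac14,\qquad s_2=\tfrac7{13},\qquad s_{12}=s_{23}=19,\label{eq:example}\\
s_{123}=19+\tfrac{180}{809}.
\end{gather}
For the white pair of the same entropy, the same rates and \eqref{eq:example} force, by \eqref{eq:snr},
\begin{align}
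s_{123}\le19+\tfrac14-\tfrac7{208}=19+\tfrac{180}{832}.
\end{align}

\section{Additive Gaussian ``Channel'' Source}\label{sec:additive}
Consider the pair
\begin{align}\label{eq:pair}
X_1=a\Theta+Z_1,\qquad X_2=a\Theta+Z_2,
\end{align}
where $\Theta,Z_1,Z_2$ are independent and $Z_1,Z_2\sim\mathcal N(0,1)$. For such pairs, the Shannon lower bound on the Gray-Wyner network is tight on part of the trade-off curve \cite{SG}. On three descriptions they violate \eqref{eq:slb} when $a$ is small.

\begin{theorem}\label{thm:additive}
Let $\Theta$ be any nonconstant real random variable with $\E[\Theta^4]<\infty$. For all sufficiently small $a>0$, the pair $X$ in \eqref{eq:pair}, with distortion averaged over its components, satisfies $\mathcal R_3(X)\not\subseteq\mathcal G_3(N(X))$.
\end{theorem}
Appendix \ref{app:additive} has the proof.

\appendices
\section{Proof of Lemma \ref{lem:copy}}\label{app:copy}
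Draw $\tilde M$ from the law of $M'$ given $(U,M)$, conditionally independently of $G$. Then $(U,M,\tilde M)$ and $(U,M,M')$ have the same law, and $G-(U,M)-\tilde M$ is a Markov chain. Consequently
\begin{align}
\E[G|U,\tilde M]&=\E[T|U,\tilde M],\label{eq:c1}\\
I(G;\tilde M|U)&\le I(M;\tilde M|U)=I(M;M'|U).\label{eq:c2}
\end{align}
We obtain
\begin{align}
&\big\|\E[T|U,M']-\E[G|U]\big\|^2\nonumber\\
&\quad=\big\|\E[G|U,\tilde M]-\E[G|U]\big\|^2\label{eq:c3}\\
&\quad=\mmse(G|U)-\mmse(G|U,\tilde M)\label{eq:c4}\\
&\quad\le\mmse(G|U)-N(G|U)e^{-2I(G;\tilde M|U)/n},\label{eq:c5}
\end{align}
where \eqref{eq:c3} uses the equality of laws and \eqref{eq:c1}; \eqref{eq:c4} is the orthogonality principle; and \eqref{eq:c5} is \eqref{eq:maxent} with $W=(U,\tilde M)$. Inequality \eqref{eq:c2} completes the proof.

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}
Any distortion constraint above one can be lowered to one without changing the code, and the inequalities are continuous in the tuple. It thus suffices to prove \eqref{eq:outer} for a single code. Let $G\sim\mathcal N(0,I_n)$ be the source block and $G_S=\E[G|M_S]$. Following Ozarow, let
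\begin{align}
U=G+W/\sqrt\lambda,\qquad G_U=\E[G|U]=\frac\lambda{1+\lambda}U,
\end{align}
with $W\sim\mathcal N(0,I_n)$ independent of $G$. Note that $\mmse(G|U)=N(G|U)=1/(1+\lambda)$.

\subsection{Information bounds}
Since $M_S$ is a function of $G$, we have $N(G|M_S)=e^{-2H(M_S)/n}$. By \eqref{eq:maxent},
\begin{align}
e^{-2R_S}\le e^{-2H(M_S)/n}\le\Delta_S.
\end{align}
Thus $\epsilon_S\ge0$. Since $I(M_1;M_2)\le nR_{12}-H(M_{12})$, also
\begin{align}\label{eq:I12}
e^{-2I(M_1;M_2)/n}\ge1-\epsilon_{12}.
\end{align}

Next, define the linear estimate
\begin{align}
L_S=\frac{G_S+\lambda\Delta_SU}{1+\lambda\Delta_S}.
\end{align}
Then
\begin{align}
\frac{e^{-2R_S}}{1+\lambda\Delta_S}
&\le\frac{e^{-2H(M_S|U)/n}}{1+\lambda}\label{eq:a1}\\
&\le\mmse(G|U,M_S)\label{eq:a2}\\
&\le\|G-L_S\|^2\le\frac{\Delta_S}{1+\lambda\Delta_S}.\label{eq:a3}
\end{align}
Here \eqref{eq:a1} follows from $H(M_S|U)=H(M_S)+h(U|M_S)-h(U)$ and $N(U|M_S)\le\Delta_S+1/\lambda$; \eqref{eq:a2} is \eqref{eq:maxent}, because the right side of \eqref{eq:a1} equals $N(G|U,M_S)$; and \eqref{eq:a3} follows from
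\[
(1+\lambda\Delta_S)(G-L_S)=(G-G_S)-\sqrt\lambda\,\Delta_SW.
\]

We draw two consequences. First,
\[
I(M_1;M_2|U)\le H(M_1|U)+H(M_{23}|U)-H(M_{123}|U),
\]
since the right side is $I(M_1;M_{23}|U)$. Apply \eqref{eq:a1} with $S=1$ and $S=23$, and \eqref{eq:a2}--\eqref{eq:a3} with $S=123$. This gives
\begin{align}\label{eq:I12U}
1\ge e^{-2I(M_1;M_2|U)/n}\ge\Omega.
\end{align}
Second, let $T=\E[G|U,M_1]$. Orthogonality and \eqref{eq:a1}--\eqref{eq:a3} with $S=1$ give
\begin{align}\label{eq:TL}
\|T-L_1\|^2=\|G-L_1\|^2-\|G-T\|^2\le\frac{\Delta_1\epsilon_1}{1+\lambda\Delta_1}.
\end{align}

\subsection{Correlations with the second reconstruction}
Let $\beta=\|G_2\|^2\ge1-\Delta_2$. We may assume $\Delta_2<1$, since otherwise \eqref{eq:outer} is trivial. Then $\beta>0$, and $\langle U,G_2\rangle=\langle G,G_2\rangle=\beta$. The definitions of $G_U$ and $L_1$ give
\begin{align}
\frac{\lambda(1-\Delta_1)}{1+\lambda}U=G_1+(1+\lambda\Delta_1)(G_U-L_1).
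\end{align}
Taking the inner product with $G_2$ yields
\begin{multline}\label{eq:split}
\frac{\lambda(1-\Delta_1)}{1+\lambda}\beta=\langle G_1,G_2\rangle\\
+(1+\lambda\Delta_1)\big(\langle T-L_1,G_2\rangle+\langle G_U-T,G_2\rangle\big).
\end{multline}
We bound each inner product by the Cauchy--Schwarz inequality. Lemma \ref{lem:copy} without conditioning, together with \eqref{eq:I12}, gives
\begin{align}\label{eq:b1}
\langle G_1,G_2\rangle=\langle\E[G_1|M_2],G_2\rangle\le\sqrt{\epsilon_{12}\beta}.
\end{align}
From \eqref{eq:TL},
\begin{align}\label{eq:b2}
\langle T-L_1,G_2\rangle\le\sqrt{\frac{\Delta_1\epsilon_1\beta}{1+\lambda\Delta_1}}.
\end{align}
For the last one, observe that
\begin{align}\label{eq:res}
\|G_2-\beta G_U\|^2=\beta-\frac{\lambda\beta^2}{1+\lambda}\le\beta\,\frac{1+\lambda\Delta_2}{1+\lambda}.
\end{align}
Therefore
\begin{align}
\langle G_U-T,G_2\rangle
&=\langle G_U-T,\;G_2-\beta G_U\rangle\label{eq:b3}\\
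&=\langle G_U-\E[T|U,M_2],\;G_2-\beta G_U\rangle\label{eq:b4}\\
&\le\frac{\sqrt{(1-\Omega)(1+\lambda\Delta_2)\beta}}{1+\lambda},\label{eq:b5}
\end{align}
where \eqref{eq:b3} holds because $\E[T|U]=G_U$; \eqref{eq:b4} holds because $G_2-\beta G_U$ is a function of $(U,M_2)$; and \eqref{eq:b5} follows from Lemma \ref{lem:copy}, \eqref{eq:I12U} and \eqref{eq:res}.

Insert \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b5} into \eqref{eq:split}, divide by $\sqrt\beta$, and use $\beta\ge1-\Delta_2$. This proves \eqref{eq:outer}.

\subsection{No excess rate}
Take a tuple in $\mathcal G_3(1)$ with $\epsilon_1=\epsilon_{12}=\epsilon_{23}=0$. Then $e^{-2R_{123}}=\Delta_1\Delta_{23}$, so
\begin{align}
\Omega=\frac{(\lambda+1)(\lambda+1+s_{123})}{(\lambda+1+s_1)(\lambda+1+s_{23})}.
\end{align}
As $\lambda\to\infty$ we have $\lambda(1-\Omega)\to s_1+s_{23}-s_{123}$, and \eqref{eq:outer} becomes
\[
(1-\Delta_1)\sqrt{1-\Delta_2}\le\Delta_1\sqrt{\Delta_2(s_1+s_{23}-s_{123})}.
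\]
Squaring gives \eqref{eq:snr}.

\section{Proof of Theorem \ref{thm:inner} and Corollary \ref{cor:test}}\label{app:inner}
\subsection{A code for finite alphabets}
Let $\tilde X,A,A',C$ be finite-valued. Suppose that $A,A',C$ are conditionally independent given $\tilde X$, and that $A$ and $A'$ have the same conditional law. Let $B$ be a function of $C$. In this subsection, codebook rates are per source letter.

Generate independent codebooks for $A$, $A'$ and $B$, at rates slightly above $I(\tilde X;A)$, $I(\tilde X;A)$ and $I(\tilde X;B)$. For each $B$-codeword, generate a conditional codebook for $C$ at a rate slightly above $I(\tilde X;C|B)$. Assign its codewords independently and uniformly to bins. The bin rate is slightly above the rate of this codebook minus $I(C;A|B)$.

The encoder selects codewords in the order $A,A',B,C$, each jointly typical with $\tilde X^n$ and with the earlier choices. By conditional independence,
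\begin{align*}
I(A';\tilde X,A)&=I(A';\tilde X),\\
I(B;\tilde X,A,A')&=I(B;\tilde X),\\
I(C;\tilde X,A,A'|B)&=I(C;\tilde X|B).
\end{align*}
Hence the covering lemma \cite[Lemma 3.3]{EK} shows that all selections succeed with probability tending to one. Descriptions $M_1$ and $M_3$ are the indices of $A^n$ and $A'^n$. Description $M_2$ consists of the index of $B^n$ and the bin of $C^n$.

The pair $(A^n,B^n)$ is selected without reference to the $C$-codebooks. So each codeword in the relevant $C$-codebook is jointly typical with this pair with probability at most $e^{-n(I(C;A|B)-\eta)}$, where $\eta>0$ can be made arbitrarily small. The bins are assigned independently of all selections. By the union bound, with probability tending to one, no wrong codeword is both typical and in the announced bin. Decoder $12$ therefore finds $C^n$, and by symmetry so does decoder $23$.

It follows that any rates with
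\begin{align}
dR_1,\,dR_3&>I(\tilde X;A),\nonumber\\
dR_2&>I(\tilde X;C)-I(C;A|B)\label{eq:finite}
\end{align}
suffice for the following. Decoders $1$, $2$, $12$, $23$ and $123$ recover the sequences of $A$, $B$, $(A,C)$, $(A',C)$ and $(A,A',C)$, respectively, jointly typical with $\tilde X^n$. Each decoder thus attains, as $n\to\infty$, the single-letter distortion of any fixed function of its variables.

\subsection{Quantization}
Fix finite quantizations $[\theta]$, $[g(Y)]$ and $[Y]$, with $[g(Y)]$ a function of $[Y]$. Quantize $\theta'$ in the same way as $\theta$. Let $\tilde X$ run through nested finite quantizations of $X$ that generate its $\sigma$-field. Produce $A,A'$ from $\tilde X$ through the kernel $P_{[\theta]|\tilde X}$, and $C$ through $P_{[Y]|\tilde X}$, all independently. Obtain $B$ from $C$ by the function that maps $[Y]$ to $[g(Y)]$.

By data processing, $I(\tilde X;A)\le I(X;\theta)$ and $I(\tilde X;C)\le I(X;Y)$. By martingale convergence, the two kernels tend almost surely to $P_{[\theta]|X}$ and $P_{[Y]|X}$. The law of $(X,A,A',C)$ therefore tends in total variation to that of $(X,[\theta],[\theta'],[Y])$. In particular,
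\begin{align}
I(C;A|B)\to I\big([Y];[\theta]\,\big|\,[g(Y)]\big)=I([Y];[\theta]),
\end{align}
where the equality uses the independence of $g(Y)$ and $\theta$.

Let each decoder use the conditional mean of $X$ under the limiting law. Its single-letter error converges by dominated convergence. The code reproduces the finite-valued variable $\E[X|\tilde X]$, which tends to $X$ in $L^2$. By the triangle inequality, its distortion with respect to $X$ has the same limit.

Finally, refine $[\theta]$, $[g(Y)]$ and $[Y]$ so that they generate the $\sigma$-fields of $\theta$, $g(Y)$ and $Y$. Then $I([Y];[\theta])\to I(Y;\theta)$, and the conditional means converge in $L^2$. By \eqref{eq:finite} and closure, we attain the rates
\begin{align}
dR_1=dR_3&=I(X;\theta)=\tfrac d2\log N(X),\\
dR_2&=I(X;Y)-I(\theta;Y)\nonumber\\
&=I(X;Y|\theta)=\tfrac d2\log(1+\mu).
\end{align}
Since $\mmse(X|\theta)=1$ and $\mmse(X|\theta,Y)=\mmse(X|\theta',Y)=1/(1+\mu)$, the distortions are those of \eqref{eq:tuple}. This proves Theorem \ref{thm:inner}.

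\subsection{Proof of Corollary \ref{cor:test}}
The estimation error at decoder $23$ is
\begin{align}
E=X-\E[X|\theta',Y]=\frac{X-\theta'-\sqrt\mu Z'}{1+\mu}.
\end{align}
We have $\langle X,\theta\rangle=\|\theta\|^2$ and $\langle\theta',\theta\rangle=\|\E[\theta|X]\|^2$. Also $E$ is orthogonal to functions of $Y$. Hence
\begin{align}
\langle E,\theta-\E[\theta|Y]\rangle=\langle E,\theta\rangle=\frac m{1+\mu}.
\end{align}
Put $m_\mu=\mmse(\theta|Y)\ge m$. Here $m>0$, because $\theta$ is nonconstant and its posterior is equivalent to its prior. Decoder $123$ can remove the projection of $E$ on $\theta-\E[\theta|Y]$, so
\begin{align}
\mmse(X|\theta,\theta',Y)&\le\frac1{1+\mu}-\frac{m^2}{(1+\mu)^2m_\mu}\nonumber\\
&\le\frac1{1+\mu+m^2/m_\mu}.\label{eq:central}
\end{align}
The MMSE in Gaussian noise is continuous in the signal-to-noise ratio \cite{GWSV}, so $m_\mu\to m$ as $\mu\to\infty$.

Choose $\delta'\in(\delta,N)$ so that \eqref{eq:test} still holds with $\delta'$ in place of $\delta$. For large $\mu$, the tuple \eqref{eq:tuple} stays in $\mathcal R_3(X)$ when $\Delta_2$ is replaced by $\delta'$ and $\Delta_{123}$ by the right side of \eqref{eq:central}. Divide its distortions by $N\ge1$. They then lie in $(0,1]$, we have $\epsilon_1=\epsilon_{12}=\epsilon_{23}=0$, and
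\[
s_1=N-1,\quad s_2=\frac N{\delta'}-1,\quad s_{123}-s_{23}=\frac{Nm^2}{m_\mu}.
\]
As $\mu\to\infty$, the quantity $s_1+s_{23}-s_{123}$ tends to $N(1-m)-1$, which is less than $s_1^2s_2$. So \eqref{eq:snr} fails for large $\mu$, and the tuple is not in $\mathcal G_3(N)$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We verify Corollary \ref{cor:test} with $\theta=a\Theta$ and $g(Y)=Y^2$. Put
\[
t=\E[\Theta],\quad w=1-t^2,\quad u=a^2,\quad v=uw,\quad\kappa=t^2w^2u^3.
\]
By assumption $0<|t|<1$. The expansions below are for fixed $t$ and $u\to0$.

\subsection{The value of $\delta$}
Given $\Theta=\pm1$, the law of $Y$ is $\mathcal N(\pm a,c)$ with $c=1+1/\mu$. The law of $Y^2$ is the same in both cases, so $Y^2$ is independent of $\theta$. Moreover,
\[
\Cov(X,Y^2)=\Cov(Z,Y^2)=2at
\]
and $\Var(Y^2)=4uc+2c^2$. Estimating $X$ linearly from $Y^2$ and letting $\mu\to\infty$ shows that we may take
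\begin{align}\label{eq:delta}
\delta=1+v-\frac{2t^2u}{1+2u}.
\end{align}

\subsection{The values of $m$ and $N$}
Let $f(u)=\mmse(\Theta|\sqrt u\,\Theta+Z)$. Realize the observation as $u\Theta+W_u$, where $W$ is a Brownian motion. The posterior mean
\[
T_u=\tanh(\operatorname{artanh}t+u\Theta+W_u)
\]
satisfies $dT_u=(1-T_u^2)\,d\tilde W_u$ for a Brownian motion $\tilde W$ \cite{Wonham}. By It\^o's formula, for every polynomial $\phi$,
\begin{align}
\frac d{du}\E[\phi(T_u)]=\frac12\E\big[(1-T_u^2)^2\phi''(T_u)\big].
\end{align}
With $V=1-T_u^2$ this gives
\[
f=\E[V],\qquad f'=-\E[V^2],\qquad f''=\E[6V^3-4V^2],
\]
and $f'''$ is bounded. At $u=0$ we have $V=w$, and $3w^3-2w^2=w^3-2t^2w^2$. Thus
\begin{align}
f(u)=w-w^2u+(w^3-2t^2w^2)u^2+O(u^3).
\end{align}
Now $m=uf(u)$. The I-MMSE formula \cite{GSV} gives $\log N=2I(\Theta;X)=\int_0^uf$. Therefore
\begin{align}
m&=\frac v{1+v}-2\kappa+O(u^4),\label{eq:m}\\
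N&=1+v-\tfrac23\kappa+O(u^4).\label{eq:N}
\end{align}

\subsection{Comparison}
By \eqref{eq:delta} and \eqref{eq:N}, $N/\delta-1=2t^2u+O(u^2)$. So $0<\delta<N$ for small $u$, and the left side of \eqref{eq:test} is
\begin{align}
(N-1)^2\Big(\frac N\delta-1\Big)=2\kappa+O(u^4).
\end{align}
By \eqref{eq:m} and \eqref{eq:N}, the right side is
\begin{align}
N(1-m)-1=\tfrac43\kappa+O(u^4).
\end{align}
Since $\kappa$ is a positive multiple of $u^3$, \eqref{eq:test} holds for all small $u>0$. This proves the case $L=3$. For $L>3$, give the additional descriptions rate zero and the additional decoders vacuous constraints.

\section{Proof of Theorem \ref{thm:additive}}\label{app:additive}
By rescaling $a$ we may assume $\Var(\Theta)=1$. A rotation turns \eqref{eq:pair} into $(\sqrt v\,\Theta+Z_1,Z_2)$ with $v=2a^2$. In these coordinates take $g(Y)=Y_2$, which is independent of $\Theta$. Then we may take $\delta=(1+v)/2$.

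Let $S_v=\sqrt v\,\Theta+Z_1$ and $f(v)=\mmse(\Theta|S_v)$. For $v>0$ we have $f'(v)=-\E[\Var(\Theta|S_v)^2]$ by \cite{GWSV}, where $\Var(\Theta|S_v)$ is the posterior variance.

As $v\to0$, $I(\Theta;S_v)\to0$. Pinsker's inequality then gives $\E[\phi(\Theta)|S_v]\to\E[\phi(\Theta)]$ in $L^p$ for bounded $\phi$ and $1\le p<\infty$. Conditional expectation is a contraction, so the same holds whenever $\phi(\Theta)\in L^p$. Applying this to $\Theta\in L^4$ and $\Theta^2\in L^2$ shows that $\Var(\Theta|S_v)\to1$ in $L^2$. Hence $f(v)=1-v+o(v)$.

Since $d=2$, the I-MMSE formula gives
\begin{align}
m&=\tfrac12vf(v)=\frac v2-\frac{v^2}2+o(v^2),\\
N&=\exp\Big(\tfrac12\int_0^vf\Big)=1+\frac v2-\frac{v^2}8+o(v^2).
\end{align}
The left side of \eqref{eq:test} is thus $v^2/4+o(v^2)$, and the right side is $v^2/8+o(v^2)$. Also $\delta<N$ for small $v$. Corollary \ref{cor:test} applies for all sufficiently small $v>0$.

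\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.
\bibitem{Zamir} R.~Zamir, ``Gaussian codes and Shannon bounds for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, 1999.
\bibitem{EG} K.~Eswaran and M.~Gastpar, ``Remote source coding under Gaussian noise: Dueling roles of power and entropy power,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.
\bibitem{SG} E.~Sula and M.~Gastpar, ``Shannon bounds on lossy Gray-Wyner networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022, arXiv:2202.01260.
\bibitem{GW} R.~M. Gray and A.~D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~9, 1974.
\bibitem{GS} M.~Gastpar and E.~Sula, ``Shannon bounds for quadratic rate-distortion problems,'' arXiv:2409.14822, 2024.
\bibitem{ASAW} H.~Asnani, I.~Shomorony, A.~S. Avestimehr, and T.~Weissman, ``Network compression: Worst-case analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~7, 2015.
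\bibitem{Ozarow} L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, 1980.
\bibitem{WV} H.~Wang and P.~Viswanath, ``Vector Gaussian multiple description with individual and central receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~6, 2007.
\bibitem{Chen} J.~Chen, ``Rate region of Gaussian multiple description coding with individual and central distortion constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009.
\bibitem{TMD} C.~Tian, S.~Mohajer, and S.~N. Diggavi, ``Approximating the Gaussian multiple description rate region under symmetric distortion constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.
\bibitem{Ahlswede} R.~Ahlswede, ``The rate-distortion region for multiple descriptions without excess rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, 1985.
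\bibitem{PPR} S.~S. Pradhan, R.~Puri, and K.~Ramchandran, ``$n$-channel symmetric multiple descriptions, part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, 2004.
\bibitem{HB} C.~Heegard and T.~Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, 1985.
\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{Wonham} W.~M. Wonham, ``Some applications of stochastic differential equations to optimal nonlinear filtering,'' \emph{SIAM J. Control}, vol.~2, no.~3, 1965.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
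\end{thebibliography}

\end{document}
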